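\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\calL}{\mathcal{L}}
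\newcommand{\calN}{\mathcal{N}}
\newcommand{\Ek}{\mathcal{E}_k}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\unit}{\operatorname{unit}}
\newcommand{\round}{\operatorname{round}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Robustly Learning Monotone Generalized Linear Models\\ with Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to learn a monotone Generalized Linear Model to error $O(\opt)+\eps$ under Gaussian marginals and adversarial labels, and we attain this number in nearly linear time. For $b$-Lipschitz activations and weights of norm at most $W$, the answer is $\Theta(d\Lambda/\log\Lambda)$, where $\Lambda=(bW)^2/\eps$, whenever $d\ge\log\log\Lambda$. The same number suffices if the activation is unknown. Earlier efficient learners used $\wt O(d\Lambda+d/\eps^2)$ samples for a known activation and $d^2\,\mathrm{poly}(bW,1/\eps)$ samples for an unknown one.

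Our algorithm is also optimal for each activation separately. For every monotone square-integrable activation we define an explicit quantity $\kappa$, independent of $d$, and show that $d\kappa$ samples are necessary and sufficient. This holds up to constant factors in the sample size and in the error, once $d$ exceeds the logarithm of the number of iterations.
\end{abstract}

\section{Introduction}

A Generalized Linear Model (GLM) predicts the label of $\x\in\R^d$ by $\sigma(\w\cdot\x)$, where the activation $\sigma:\R\to\R$ is fixed and the vector $\w$ is learned. If $\sigma$ must be learned too, one speaks of a Single-Index Model (SIM). For monotone Lipschitz activations and labels that follow the model up to zero-mean noise, both tasks have classical solutions \cite{KKSK11}.

In the agnostic model the labels are arbitrary. Matching the best-fit model up to an additive $\eps$ then appears to take super-polynomial time, already for a ReLU on Gaussian inputs \cite{DKZ20,GGK20,DKR23}. The usual goal is therefore a constant-factor approximation. Write $\calL(\w)=\E[(\sigma(\w\cdot\x)-y)^2]$.

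\begin{problem}[Robustly Learning GLMs]\label{prob}
The learner receives $\sigma$, parameters $\eps,W>0$ and $\delta\in(0,1/3]$, and i.i.d.\ copies of $(\x,y)$, where $\x\sim\calN(\mathbf 0,\mathbf I_d)$ and $\E[y^2]<\infty$. With probability $1-\delta$ it must return $\wh\w$ such that $\calL(\wh\w)\le C\,\opt+\eps$. Here $\opt=\min_{\|\w\|_2\le W}\calL(\w)$ and $C$ is an absolute constant.
\end{problem}

Zarifis, Wang, Diakonikolas and Diakonikolas \cite{ZWDD25} solved Problem~\ref{prob} in polynomial time for every monotone $b$-Lipschitz activation, using $\wt O(d(bW)^2/\eps+d/\eps^2)$ samples. The same authors then handled unknown activations with $d^2\,\mathrm{poly}(bW,1/\eps)$ samples \cite{WZDD25}. For some activations, such as the unbiased ReLU, $d\,\mathrm{polylog}(1/\eps)$ samples are enough \cite{DKTZ22,WZDD23}. The distance between these bounds raises the following question:
\begin{center}
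\emph{How many samples does robust learning of a given monotone activation require,\\ and can an efficient algorithm succeed with that many?}
\end{center}
We first give the answer in the worst case over Lipschitz activations.

\begin{theorem}[Optimal Learning of Monotone \& Lipschitz GLMs]\label{thm:lip}
Let $\sigma$ be monotone and $b$-Lipschitz, and let $\Lambda=\max\{3,(bW)^2/\eps\}$. Problem~\ref{prob} can be solved with
\[
N=O\Big(\frac{\Lambda}{\log\Lambda}\big(d+\log\log\Lambda+\log(1/\delta)\big)\Big)
\]
samples in time $\wt O(Nd)$. The same bounds hold if $\sigma$ is unknown and $\opt$ is taken over all monotone $b$-Lipschitz activations. In that case the output is $\wh\sigma(\wh\w\cdot\x)$ with $\wh\sigma$ monotone.

Conversely, if $d$ and $\Lambda$ exceed an absolute constant, there is a monotone $b$-Lipschitz $\sigma$ for which every algorithm needs $\Omega(d\Lambda/\log\Lambda)$ samples, even when $\opt=0$.
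\end{theorem}

Corollary~\ref{cor:rates} gives the optimal rates for bounded activations and for activations with a bounded $(2+\zeta)$-moment. These results also do not require knowledge of the activation.

Our second theorem treats each activation on its own. Let $z\sim\calN(0,1)$ and put
\[
\Delta_s(z)=\sigma(z+s)-\sigma(z-s),\qquad D_\sigma(\theta)^2=\E[(\sigma(\w\cdot\x)-\sigma(\w'\cdot\x))^2],
\]
where $\w,\w'$ are unit vectors at angle $\theta$. The next quantity measures how small a set can carry most of the effect of a rotation.

\begin{definition}[Resolution of an Activation]\label{def:kappa}
For a monotone $\sigma\in L_2(\calN)$, $K\ge1$ and $\eps>0$, let $\kappa_\sigma(K,\eps)$ be the least integer $\kappa\ge10$ such that
\[
D_\sigma(s)^2\le K\big(\E[\Delta_s(z)^2\1\{z\notin Z\}]+\eps\big)
\]
for all $0<s\le1/\sqrt{\log\kappa}$ and all $Z\subset\R$ of Gaussian measure at most $1/\kappa$.
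\end{definition}

This number is finite, since $D_\sigma(s)\to0$ as $s\to0$.

\begin{theorem}[Optimality for Every Monotone Activation]\label{thm:inst}
There is an absolute constant $C$ with the following property. Let $\sigma\in L_2(\calN)$ be monotone and known, let $K\ge1$ and $\eps>0$, and let $\opt=\min_{\|\w\|_2=1}\calL(\w)$.
\begin{enumerate}
\item[(a)] Let $T\ge1$ be an integer with $D_\sigma(0.95^T)^2\le\eps$. An algorithm that uses $N=O\big(\kappa_\sigma(K,\eps)(d+\log(T/\delta))\big)$ samples and $\wt O(NdT)$ time returns a unit vector with $\calL(\wh\w)\le CK(\opt+\eps)$, with probability $1-\delta$.
\item[(b)] Suppose $d\ge C$ and $\kappa_\sigma(CK,\eps)>10$. Every learner, proper or not, that guarantees loss at most $K(\opt+\eps)$ with probability $2/3$ uses $\Omega(d\,\kappa_\sigma(CK,\eps))$ samples.
\end{enumerate}
\end{theorem}

For the classes named above, $T$ is logarithmic in $1/\eps$ and in the parameters of the class. Section~\ref{sec:examples} evaluates $\kappa_\sigma$ in two examples. For instance, $\sigma(z)=\mathrm{sign}(z)|z|^a$ has resolution of order $\eps^{-1/(1+2a)}$ when $0<a<1/2$, and constant resolution when $1/2<a\le1$.

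\medskip
\noindent\textbf{Comparison to Prior Work\;}
The closest results are \cite{ZWDD25,WZDD25}. For $bW=1$, Theorem~\ref{thm:lip} lowers the first bound from $\wt O(d/\eps^2)$ to $O(d/(\eps\log(1/\eps)))$ when $d\ge\log\log(1/\eps)$. It brings the second bound, which is quadratic in $d$, down to the same value.

Guo and Vijayaraghavan \cite{GV24} learn biased ReLUs with polynomially many samples. Diakonikolas, Kane and Ma \cite{DKM26} study biased ReLUs with label queries. They note that $\wt\Omega(d/\eps)$ random examples are necessary and extend this to pool-based learners. Thus the lower bound in Theorem~\ref{thm:lip} was known up to logarithmic factors. Liu, Wang and Yan \cite{LWY26} obtain ratios arbitrarily close to $1$ for biased ReLUs, at a polynomial cost whose degree depends on the ratio. They also identify $\eps\log(1/\eps)$ as the optimal statistical query tolerance in fixed dimension. The Gaussian tail estimate behind that result is also the source of our factor $1/\log\Lambda$. We know of no earlier bound that is tight for every monotone activation.

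\medskip
\noindent\textbf{Remark\;}
Our lower bounds concern constant $\delta$, and we do not show that the additive terms $\log\log\Lambda$ and $\log T$ are needed. The constants are large and have not been optimized. Running times count arithmetic operations and evaluations of $\sigma$.

\medskip
\noindent\textbf{Organization\;}
Section~\ref{sec:fields} constructs two vector fields that point towards the target. Section~\ref{sec:alg} combines them into an algorithm and proves the upper bounds for unknown activations. Section~\ref{sec:opt} proves Theorem~\ref{thm:inst} and all lower bounds.

\subsection{Technical Overview}

We take three ideas from \cite{ZWDD25}. An activation that is constant outside $[-M,M]$ can be learned by local steps from angle $O(1/M)$. These steps should be weighted by a smoothed derivative of $\sigma$ and should shrink geometrically. Finally, a layer-cake argument shows that thresholding the labels at a suitable level gives a halfspace with little noise. Cutting $\w\cdot\x$ into bands to handle an unknown activation is used in \cite{WZDD25}. We prove all the versions of these ideas that we need.

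\medskip
\noindent\textbf{Two Sources of Error\;}
A rotation by angle $s$ costs at most the sum of two terms. One is the mean squared increment of $\sigma$ over the cells of width $s$ inside $[-1/s,1/s]$. The other comes from the variation of $\sigma$ outside this interval. We attach a vector field and an observable \emph{energy} to each term. Each field points towards the target when its term dominates the noise. Comparing the two energies tells the algorithm which field to follow, so it never estimates $\opt$ and never tests hypotheses.

\medskip
\noindent\textbf{Two Vector Fields\;}
The \emph{window field} clips each label to a short interval and weights it by the length of that interval. Its sampling error is then proportional to its signal, provided that no example carries more than an $O(1/d)$ share of the energy. If $\sigma$ is unknown, the intervals are read off from label quantiles in each cell.

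The \emph{tail field} applies robust mean estimation to the $r$ examples with the largest labels. Robust moment estimates and same-label means have been used for halfspaces before \cite{DKS18,DKLZ24,Zhe26}. The adversary may be able to spoil any one value of $r$. We average over $r$ with weights computed from the sorted labels and show that almost all the weight is unspoiled.

\medskip
\noindent\textbf{One Sample for All Scales\;}
Fresh samples in every iteration would cost a logarithmic factor. We round the iterate at scale $s$ to a lattice of spacing $\Theta(s/\sqrt d)$. Only $e^{O(d)}$ iterates then matter at each scale, and a union bound lets us reuse the data. This is an algorithmic use of Le Cam's local entropy \cite{LC73}.

\medskip
\noindent\textbf{Hiding a Rotation\;}
Definition~\ref{def:kappa} is a modulus of continuity in the spirit of \cite{DL91}. If its inequality fails, the adversary can afford to erase a rotation on all but an $O(1/\kappa)$ fraction of the examples. Each remaining label reveals at most one linear measurement of the target. The positions of these labels leak information too. Monotonicity lets us bound their entropy by $O(1/\kappa)$ per example, with no logarithmic loss.

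\subsection{Preliminaries}

We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|$ for the $L_2$ norm of a random variable or of a function of a standard Gaussian. The relations $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants. Let $\unit(\mathbf a)=\mathbf a/\|\mathbf a\|_2$, with $\unit(\mathbf0)=\mathbf0$. For $\mathbf b\ne\mathbf0$,
\begin{equation}\label{eq:unit}
\|\unit(\mathbf a)-\unit(\mathbf b)\|_2\le2\|\mathbf a-\mathbf b\|_2/\|\mathbf b\|_2 .
\end{equation}
Replacing $\sigma(z)$ by $\sigma(-z)$ if necessary, we assume that all activations are non-decreasing. The truncation of $\sigma$ at $M$ is $\sigma_M(z)=\sigma(\max\{-M,\min\{z,M\}\})$.

\medskip
\noindent\textbf{Gaussian Space\;}
In terms of Hermite coefficients, $D_\sigma(\theta)^2=2\sum_i\hat\sigma(i)^2(1-\cos^i\theta)$. Hence $D_\sigma$ is non-decreasing on $[0,\pi/2]$. Together with the triangle inequality this gives, for $0<s\le\pi/2$ and any activation $\tau$,
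\begin{equation}\label{eq:D}
D_\sigma(\theta)\le\lceil\theta/s\rceil D_\sigma(s),\qquad D_\sigma(\theta)\le D_\tau(\theta)+2\|\sigma-\tau\| .
\end{equation}
Let $\varphi$ be the standard normal density and $\Pb(t)=\pr[z\ge t]$. We use the following standard estimates.

\begin{fact}\label{fact:gauss}
For $t\ge1$ and $r\ge0$ we have $\varphi(t)/(2t)\le\Pb(t)\le\varphi(t)/t$ and $\Pb(t+r)\le e^{-tr}\Pb(t)$. Consequently $\Pb(t)\le e^{-t^2/2}/2$, $t^2\asymp\log(1/\Pb(t))$, $\Pb(t-1/t)\le7\Pb(t)$, and $\E[(z-t)_+^2]\asymp\Pb(t)/t^2$.
\end{fact}

\noindent\textbf{Robust Estimation\;}
We use one algorithm as a black box.

\begin{fact}[{\cite[Theorem 2]{DL22}, with $\lceil300\beta r\rceil$ blocks}]\label{fact:mean}
There are an absolute constant $C_0$ and a randomized algorithm with the following guarantee. Let $\beta\le1/C_0$ and $r\ge d/\beta$. Draw $r$ i.i.d.\ points in $\R^d$ with mean $\boldsymbol\mu$ and covariance at most $\mathbf I$, and let an adversary replace at most $\beta r$ of them. With probability at least $1-e^{-\beta r/C_0}-\delta'$, the algorithm stops in time $\wt O(rd\log(2/\delta'))$ and returns a point within $C_0\sqrt\beta$ of $\boldsymbol\mu$.
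\end{fact}

The adversary may inspect the sample first. Indeed, the analysis in \cite{DL22} uses only that most block means are accurate in every direction, and the replaced points touch at most $1/300$ of the blocks. We abort any call that exceeds its time bound. The next lemma handles heavy-tailed labels.

\begin{lemma}[Trimming]\label{lem:trim}
Let $X_1,\dots,X_n$ be i.i.d.\ with $\E[X_i^2]\le\mu$, and let $\mu,\ell>0$. With probability at least $1-e^{-\ell/6}$, one can delete at most $\ell$ indices so that the remaining ones satisfy $\sum X_i^2\le2n\mu$.
\end{lemma}
\begin{proof}
The variables $\min\{\ell X_i^2/(2n\mu),1\}$ lie in $[0,1]$ and have total mean at most $\ell/2$. By the Chernoff bound, their sum is at most $\ell$ with the stated probability. Delete those that equal $1$.
\end{proof}

\section{Two Vector Fields and Their Connection to the $L_2^2$ Loss}\label{sec:fields}

The following notation is used in all upper bounds. Fix a non-decreasing $\sigma\in L_2(\calN)$ and a unit vector $\w^*$. Put $z^*=\w^*\cdot\x$ and $\xi=y-\sigma(z^*)$, and let $\eta>0$ satisfy $\E[\xi^2]\le\eta$. The algorithm does not know $\eta$. It receives integers $k\ge140$ and $T\ge1$, sets
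\[
m=\lceil C_*(d+\log(T/\delta))\rceil,\qquad n=16km,\qquad t=\Pb^{-1}(1/k)>2,
\]
and draws one sample $(\x_i,y_i)_{i\le n}$.

We put $\alpha=\Pb(5)$ and fix $\beta\le1/C_0$ with $C_0\sqrt\beta\le1/800$. Four more absolute constants are chosen in this order: $\gamma$ small, $A$ large, $c_0$ small, and $C_*$ large. No constant in the error analysis depends on $C_*$.

A \emph{scale} is a number $s\in(0,1/10]$, and we write $M_s=\min\{1/s,t\}$. A unit vector $\w$ is \emph{at scale $s$} if $s/2\le\|\w-\w^*\|_2\le s$. A vector $\g$ is \emph{aligned} at $\w$ if $\|\g-\unit(\w^*-\w)\|_2\le1/2$.

\subsection{Bounding the Loss by Increments and Tails}

An \emph{$s$-cell} is an interval $I=[is,(i+1)s)$ with $i\in\mathbb Z$. Let $p_I$ be its Gaussian measure. For non-decreasing $\tau$ define
\[
\partial_I\tau=\tau((i+1)s)-\tau(is),\qquad H_s(\tau)=\sum_Ip_I(\partial_I\tau)^2 .
\]
Note that $\Delta_s(z)\ge\partial_I\sigma$ for all $z\in I$.

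\begin{proposition}[Error Decomposition]\label{prop:cells}
If $s$ is a scale, $M\le1/s$ and $\theta\le2s$, then $D_{\sigma_M}(\theta)^2\lesssim H_s(\sigma_M)$. Hence $D_\sigma(\theta)^2\lesssim H_s(\sigma_M)+\|\sigma-\sigma_M\|^2$.
\end{proposition}

The proposition follows from an estimate that we will use again in the lower bound.

\begin{lemma}[Crossing a Cell]\label{lem:cross}
Let $0<s\le1$ and $0\le\theta\le2s$. Let $z,z'$ be jointly Gaussian standard variables with correlation $\cos\theta$. Let $\Sigma$ be the closed segment between them, and let $\nu$ be the number of $s$-cells that meet $\Sigma$. Then $\E[\nu^2\1\{I\cap\Sigma\ne\emptyset\}]\lesssim p_I$ for every $s$-cell $I\subset[-4/s,4/s]$.
\end{lemma}
\begin{proof}
The midpoint of $\Sigma$ is $\calN(0,\cos^2(\theta/2))$, so its density is at most $2\varphi$. The half-length is $|u|\sin(\theta/2)\le|u|s$, where $u$ is an independent standard Gaussian. Condition on $u$. Then $\nu\le2|u|+2$, and $\Sigma$ meets $I$ only if the midpoint is within $|u|s$ of $I$.

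Choose $x_0\in I$ with $s\varphi(x_0)=p_I$. Every admissible midpoint $x$ satisfies $\varphi(x)\le\varphi(x_0)e^{|x_0||x-x_0|}\le\varphi(x_0)e^{4|u|+4}$. So the expectation is at most $2p_I\,\E[(2|u|+2)^3e^{4|u|+4}]\lesssim p_I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
For non-decreasing $\tau$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chain}
(\tau(z)-\tau(z'))^2\le\nu\sum_{I:\,I\cap\Sigma\ne\emptyset}(\partial_I\tau)^2 .
\end{equation}
Take $\tau=\sigma_M$. All cells with $\partial_I\tau>0$ lie in $[-M-s,M+s]\subset[-2/s,2/s]$, so Lemma~\ref{lem:cross} gives the first claim. The second follows from \eqref{eq:D}.
\end{proof}

\subsection{Alignment of the Tail Field}

Sort the labels as $y_{(1)}\ge\dots\ge y_{(n)}$, breaking ties by index, and let $S_r$ be the set of the first $r$ indices in this order. Form a grid of ranks in $[m,n/2]$ by $r_0=m$ and $r_{l+1}=\lfloor(1+\beta/3)r_l\rfloor$. For each grid rank $r$, run the algorithm of Fact~\ref{fact:mean} on $(\x_i)_{i\in S_r}$, listed in random order, with $\delta'=\delta/(20n)$. Let $\bu_r$ be its normalized output. For any other $r\in[m,n/2]$ put $\bu_r=\bu_{r'}$, where $r'$ is the largest grid rank below $r$.

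Given an integer cutoff $m<R\le n/2+1$, define
\[
Y_i=\big(\min\{y_i,y_{(m)}\}-y_{(R)}\big)_+,\qquad V^+(R)=\frac1n\sum_iY_i^2,\qquad \pi_r=\frac{r\,(Y_{(r)}^2-Y_{(r+1)}^2)}{nV^+(R)} .
\]
Summation by parts shows that $(\pi_r)_{m\le r<R}$ is a probability vector. Put
\[
\g^+(\w,R)=\sum_{m\le r<R}\pi_r\,\unit(\bu_r-\w),
\]
with $\g^+=\mathbf0$ if $V^+(R)=0$. Define $V^-$ and $\g^-$ in the same way from the sample $(-\x_i,-y_i)$. The \emph{tail energy} $V(R)$ is the larger of $V^\pm(R)$, and the \emph{tail field} $\g(\w,R)$ is the corresponding one of $\g^\pm$.

At a scale with $1/s<t$ we use $R_s=\lceil8n\Pb(1/s)\rceil\in(128m,n/2]$ and write $V_s=V(R_s)$. If $1/s\ge t$ we set $V_s=0$.

\begin{proposition}[Tail Field]\label{prop:tail}
With probability at least $1-\delta/4$, all of the following hold.
\begin{enumerate}
\item[(i)] Either $\|\g(\mathbf0,n/2+1)-\w^*\|_2\le0.03$, or $\|\sigma_t-a\|^2\lesssim\eta$ for some $a\in\R$.
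\item[(ii)] For every scale $s$, $\|\sigma_t-\sigma_{M_s}\|^2\lesssim V_s+\eta$.
\item[(iii)] For every scale $s$ with $V_s\ge A\eta$ and every $\w$ at scale $s$, the vector $\g(\w,R_s)$ is aligned at $\w$.
\end{enumerate}
\end{proposition}

It suffices to analyze the sign $+$. The sign $-$ is the same problem with activation $-\sigma(-z)$ and the same $\w^*$. Let $S_r^*$ be the set of the $r$ indices with the largest $z_i^*$. We work on the following three events.
\begin{enumerate}
\item[(E1)] After deleting at most $\gamma m$ indices, $\sum\xi_i^2\le2n\eta$.
\item[(E2)] For every $a$ with $n\Pb(a)\ge m$, we have $\frac23n\Pb(a)\le\#\{i:z_i^*>a\}\le\#\{i:z_i^*\ge a\}\le2n\Pb(a)$.
\item[(E3)] For every grid rank $r$ with $|S_r\setminus S_r^*|\le\beta r$ and $z^*_{(r+1)}\ge-1$,
\[
\|\bu_r-\w^*\|_2\le\frac{1}{400\max\{z^*_{(r+1)},1/4\}} .
\]
\end{enumerate}
Event (E1) follows from Lemma~\ref{lem:trim}. Event (E2) follows from Chernoff bounds at the points where $n\Pb(a)=1.1^jm$, $j\ge0$. Both fail with probability $O(e^{-cm})$.

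For (E3), condition on $z^*_{(r+1)}=a$. In random order, the points of $S_r^*$ are i.i.d.\ standard Gaussians conditioned on $\w^*\cdot\x>a$. Their covariance is at most $\mathbf I$. Their mean is $(\varphi(a)/\Pb(a))\w^*$, whose norm is at least $\max\{a,1/4\}$ when $a\ge-1$. The input $S_r$ arises from $S_r^*$ by $|S_r\setminus S_r^*|$ replacements. By Fact~\ref{fact:mean}, \eqref{eq:unit} and a sum over $r\ge m$, event (E3) fails with probability at most $O(e^{-cm})+\delta/20$. So the three events hold for both signs with probability at least $1-\delta/4$.

The rest of the proof is deterministic and rests on two lemmas. Call a rank $r$ \emph{good} if $|S_r\setminus S_r^*|\le\beta r/3$.

\begin{lemma}[Most Ranks Are Good]\label{lem:good}
If $V^+(R)\ge A\eta$, the good ranks have total $\pi$-weight at least $0.99$.
\end{lemma}
\begin{proof}
Write $V=V^+(R)$ and $F_i=(\min\{\sigma(z_i^*),y_{(m)}\}-y_{(R)})_+$. We have $|Y_i-F_i|\le\min\{|\xi_i|,Y_{(m)}\}$ and $mY_{(m)}^2\le nV$. So (E1) gives
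\[
\sum_i(Y_i-F_i)^2\le2n\eta+\gamma nV\le\rho^2nV,\qquad\text{where }\rho^2=2/A+\gamma\le1 .
\]
By Cauchy--Schwarz, $\sum_i|Y_i^2-F_i^2|\le3\rho nV$.

For $\lambda>0$ let $S(\lambda)=\{i:Y_i^2>\lambda\}$ and $S'(\lambda)=\{i:F_i^2>\lambda\}$. Then $S(\lambda)=S_r$ for $r=|S(\lambda)|$. Since $\sigma$ is monotone, $S'(\lambda)$ is contained in $S_r^*$ or contains it. As $|S_r\setminus S_r^*|=|S_r^*\setminus S_r|$, in either case $|S_r\setminus S_r^*|\le|S(\lambda)\triangle S'(\lambda)|$. The set of $\lambda$ with $|S(\lambda)|=r$ has length $Y_{(r)}^2-Y_{(r+1)}^2$. Therefore
\[
\sum_{r\text{ not good}}\pi_r\le\frac3{\beta nV}\int_0^\infty|S(\lambda)\triangle S'(\lambda)|\,d\lambda=\frac3{\beta nV}\sum_i|Y_i^2-F_i^2|\le\frac{9\rho}\beta .
\]
This is at most $0.01$ when $\gamma$ is small and $A$ is large.
\end{proof}

\begin{lemma}[The Energy Controls the Tail]\label{lem:energy}
For every cutoff $R$, $\|(\sigma_t-y_{(R)})_+\|^2\lesssim V^+(R)+\eta$.
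\end{lemma}
\begin{proof}
Let $f(z)=(\sigma(\min\{z,t\})-y_{(R)})_+$. Every nonempty set $\{f^2>\lambda\}$ is an interval containing $[t,\infty)$. Integrating (E2) over $\lambda$ gives $\sum_if(z_i^*)^2\ge\frac23n\|f\|^2$.

Since $n\Pb(t)=16m$, at least $10m$ terms of this sum equal $\max f^2$. Discard $S_m$ and the indices deleted in (E1). This removes at most $2m$ terms, and hence at most a fifth of the sum. Every remaining index has $f(z_i^*)\le Y_i+|\xi_i|$. Thus $\frac8{15}\|f\|^2\le2V^+(R)+4\eta$.

Finally, $(\sigma_t-y_{(R)})_+$ equals $f$ on $[-t,\infty)$. By monotonicity, its second moment on $z<-t$ is at most its second moment on $z>t$. So its squared norm is at most $2\|f\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Let $r\in[m,R)$ be good, and let $r'\le r$ be its grid rank. Then
\[
|S_{r'}\setminus S_{r'}^*|\le|S_r\setminus S_r^*|+(r-r')\le\beta r' .
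\]
Also $z^*_{(r'+1)}\ge z^*_{(R)}\ge-1$, by (E2) and $\frac23\Pb(-1)>0.56$. So (E3) gives
\begin{equation}\label{eq:ur}
\|\bu_r-\w^*\|_2\le\frac1{400\max\{z^*_{(R)},1/4\}} .
\end{equation}

(i) Take $R=n/2+1$. If $V(R)\ge A\eta$, then Lemma~\ref{lem:good} and \eqref{eq:ur} give $\|\g(\mathbf0,R)-\w^*\|_2\le0.01+2\cdot0.01$. Otherwise Lemma~\ref{lem:energy}, applied to both signs, bounds $\|(\sigma_t-y_{(n/2+1)})_+\|^2$ and $\|(y_{(n/2)}-\sigma_t)_+\|^2$ by $O(\eta)$. Since $y_{(n/2+1)}\le y_{(n/2)}$, we may take $a=y_{(n/2)}$.

(ii) We may assume $M:=1/s<t$. Let $R=R_s$ and $a=y_{(R)}$. At most $R/4$ indices of $S_R$ have $z_i^*\ge M$, by (E2), and at most $R/4$ are deleted in (E1). All others have $\xi_i\ge a-\sigma(M)$. Hence $\frac R2(a-\sigma(M))_+^2\le2n\eta$, which gives $\Pb(M)(a-\sigma(M))_+^2\le\eta/2$. On $z>M$ we have $0\le\sigma_t-\sigma_M\le(\sigma_t-a)_++(a-\sigma(M))_+$, and Lemma~\ref{lem:energy} bounds the first term. The region $z<-M$ is handled by the other sign.

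(iii) Fact~\ref{fact:gauss} gives $\Pb(1/(2s))\ge e^{25}\Pb(1/s)$, so (E2) implies $z^*_{(R_s)}\ge1/(2s)$. By \eqref{eq:ur}, every good $r$ has $\|\bu_r-\w^*\|_2\le s/200$. By \eqref{eq:unit}, $\unit(\bu_r-\w)$ is then within $0.02$ of $\unit(\w^*-\w)$. By Lemma~\ref{lem:good}, the other ranks add at most $0.02$ to the error.
\end{proof}

\subsection{Alignment of the Window Field}

Fix a unit vector $\w$ and a scale $s$. Put $z_i=\w\cdot\x_i$ and $\x_i^\perp=\x_i-z_i\w$. Suppose each example is given a \emph{window} $[a_i,a_i+h_i]$. We define the \emph{window field} and the \emph{window energy} by
\[
\G=\frac1n\sum_ih_i\,\psi_i(y_i)\,\x_i^\perp,\qquad U=\frac1n\sum_ih_i^2,\qquad\text{where }\psi_i(y)=\min\{(y-a_i)_+,h_i\}.
\]

\begin{definition}[Admissible Windows]
A rule for choosing windows is admissible if it meets the following conditions.
\begin{enumerate}
\item There is a set of \emph{probes} $i$, determined by $(z_j)_{j\le n}$, all with $|z_i|\le2/s$. All other indices have $h_i=0$.
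\item The windows depend only on $(z_j)_{j\le n}$ and on the labels of indices that are not probes.
\item $m\max_ih_i^2\le nU$.
\end{enumerate}
\end{definition}

Now let $\w$ be at scale $s$. Write $\w^*=\cos\theta\,\w+\sin\theta\,\bv$ with $\bv\perp\w$ a unit vector, and put $z=\w\cdot\x$ and $u=\bv\cdot\x$. Then $\theta\le2s$, $\sin\theta\ge0.49s$ and $1-\cos\theta\le s^2/2$. Hence, whenever $|z|\le2/s$,
\begin{equation}\label{eq:shift}
u\ge5\ \Rightarrow\ z^*\ge z+s,\qquad u\le-5\ \Rightarrow\ z^*\le z-s .
\end{equation}

\begin{proposition}[Window Field]\label{prop:window}
Fix $\w$ at scale $s$, an admissible rule, and a non-decreasing $\tau$ with $\|y-\tau(z^*)\|^2\le\eta'$, where $\eta'>0$. Let $o_i$ be the length of $[a_i,a_i+h_i]\cap[\tau(z_i-s),\tau(z_i+s)]$. With probability $1-O(e^{-cm})$, the following implication holds. If $U>0$ and
\begin{equation}\label{eq:cond}
\sqrt{2\eta'U}+2\gamma U\le\frac{\varphi(5)}8\cdot\frac1n\sum_ih_io_i,
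\end{equation}
then $\unit(\G)$ is aligned at $\w$.
\end{proposition}
\begin{proof}
Let $\E'$ denote expectation given $(z_j)_{j\le n}$ and the labels of the indices that are not probes. Under this conditioning the windows are fixed, the probes are independent, and each probe has $\x_i^\perp$ standard Gaussian on $\w^\perp$.

\emph{Signal.} The function $f_i(u)=\psi_i(\tau(z_i\cos\theta+u\sin\theta))$ is non-decreasing. So $\E'[\psi_i(\tau(z_i^*))\x_i^\perp]=\Gamma_i\bv$, where by \eqref{eq:shift}
\[
\Gamma_i=\int_0^\infty(f_i(u)-f_i(-u))\,u\varphi(u)\,du\ge\varphi(5)(f_i(5)-f_i(-5))\ge\varphi(5)o_i .
\]
Put $\Gamma=\frac1n\sum_ih_i\Gamma_i$, where the sum is over probes.

\emph{Bias.} Let $\omega(z)^2=\E[(y-\tau(z^*))^2\mid z]$. The map $\psi_i$ is $1$-Lipschitz and takes values in $[0,h_i]$. By Cauchy--Schwarz, the vector $\E'[(\psi_i(y_i)-\psi_i(\tau(z_i^*)))\x_i^\perp]$ has norm at most $\min\{\omega(z_i),h_i\}$. Apply Lemma~\ref{lem:trim} to the variables $\omega(z_i)$ with $\ell=\gamma m$. Using Cauchy--Schwarz on the remaining indices and condition 3 on the deleted ones, we obtain
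\[
\|\E'[\G]-\Gamma\bv\|_2\le\sqrt{2\eta'U}+\gamma U .
\]

\emph{Sampling error.} In every unit direction, the term $h_i\psi_i(y_i)\x_i^\perp$ has conditional sub-Gaussian norm $O(h_i^2)$. Condition 3 gives $\sum_ih_i^4\le(nU)^2/m$. By Hoeffding's inequality for sub-Gaussian sums and a $1/2$-net of the sphere \cite{Ver18},
\[
\|\G-\E'[\G]\|_2\lesssim U\sqrt{(d+\lambda)/m}
\]
with probability $1-2e^{-\lambda}$. Take $\lambda=c\gamma^2m$. For large $C_*$ the deviation is then at most $\gamma U$.

Under \eqref{eq:cond} these bounds give $\Gamma>0$ and $\|\G-\Gamma\bv\|_2\le\Gamma/8$. So $\|\unit(\G)-\bv\|_2\le1/4$ by \eqref{eq:unit}. The angle between $\bv$ and $\w^*-\w$ is $\theta/2\le1/10$, which completes the proof.
\end{proof}

\section{Learning Unknown Activations via Multiscale Descent}\label{sec:alg}

For a unit vector $\w$, let $\round_s(\w)$ be the normalization of the nearest point of the lattice $\frac s{200\sqrt d}\mathbb Z^d$. By \eqref{eq:unit}, $\|\round_s(\w)-\w\|_2\le s/200$. Algorithm~\ref{alg} accepts any admissible window rule. This section uses a rule that does not depend on $\sigma$.

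\begin{algorithm}[h]
\caption{Multiscale Descent}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $k,T,\delta$; a window rule; sample access. Let $s_j=0.95^j/10$.
\STATE Draw $n=16km$ examples and compute the vectors $\bu_r$ for both signs.
\STATE $\w^{(0)}=\round_{s_0}(\unit(\g(\mathbf0,n/2+1)))$, using any unit vector if the field is $\mathbf 0$.
\FOR{$j=0,\dots,T-1$}
\STATE Compute $\G$ and $U$ for the pair $(\w^{(j)},s_j)$.
\STATE If $V_{s_j}>c_0U$, let $\g^{(j)}=\g(\w^{(j)},R_{s_j})$. Otherwise let $\g^{(j)}=\unit(\G)$.
\STATE $\w^{(j+1)}=\round_{s_{j+1}}\big(\unit(\w^{(j)}+\frac{s_j}8\g^{(j)})\big)$.
\ENDFOR
\STATE \textbf{Return:} $\wh\w=\w^{(T)}$.
\end{algorithmic}
\end{algorithm}

Let $-t=t_1<\dots<t_{k-1}=t$ cut $\R$ into intervals $Q_1,\dots,Q_k$ of Gaussian measure $1/k$. The \emph{discretization error} of $\sigma$ is
\[
\Ek(\sigma)=\|\sigma-\sigma_t\|^2+\frac1k\sum_{j=1}^{k-2}\big(\sigma(t_{j+1})-\sigma(t_j)\big)^2 .
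\]

\begin{theorem}[Learning an Unknown Monotone Activation]\label{thm:sim}
There is an algorithm that takes only $k\ge140$ and $\delta$ as parameters, draws $N=O(k(d+\log\log k+\log(1/\delta)))$ samples, and runs in time $\wt O(Nd)$. It returns a unit vector $\wh\w$ and a non-decreasing $\wh\sigma$ that is constant on each $Q_j$. For every non-decreasing $\sigma\in L_2(\calN)$ and every unit vector $\w^*$, with probability $1-\delta$,
\[
\|y-\sigma(\wh\w\cdot\x)\|^2+\|\wh\sigma-\sigma\|^2\lesssim\|y-\sigma(\w^*\cdot\x)\|^2+\Ek(\sigma).
\]
In particular, the right-hand side bounds the loss of $\wh\sigma(\wh\w\cdot\x)$ up to a constant.
\end{theorem}

\begin{corollary}[Optimal Rates]\label{cor:rates}
Consider unit weight vectors and one of the following classes of monotone activations:
\[
\begin{array}{lll}
\text{(1)}&L\text{-Lipschitz},&k_\eps=(L^2/\eps)/\log(2+L^2/\eps);\\
\text{(2)}&|\sigma|\le B,&k_\eps=B^2/\eps;\\
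\text{(3)}&\E[|\sigma(z)|^{2+\zeta}]\le B,&k_\eps=B^{2/\zeta}\eps^{-1-2/\zeta}.
\end{array}
\]
Suppose $k_\eps$ exceeds a sufficiently large constant. Without knowing the activation, one can reach loss $O(\opt)+\eps$ with $N=O(k_\eps(d+\log\log k_\eps+\log(1/\delta)))$ samples in time $\wt O(Nd)$. For $d\ge C$, $\Omega(dk_\eps)$ samples are necessary, even for a known activation and $\opt=0$. In case (3), the sample bounds and the threshold on $k_\eps$ have constants that depend on $\zeta$.
\end{corollary}

The proof of Theorem~\ref{thm:sim} has three parts. We analyze the iterations, construct the windows, and fit the activation.

\subsection{The Iterations}

\begin{lemma}[Descent]\label{lem:descent}
Suppose $\|\w^{(0)}-\w^*\|_2\le s_0$. Then there is $j\le T$ such that the angle between $\wh\w$ and $\w^*$ is at most $11s_j$, and one of the following holds:
\begin{itemize}
\item $j=T$;
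\item $j<T$, the vector $\w^{(j)}$ is at scale $s_j$, and $\g^{(j)}$ is not aligned at $\w^{(j)}$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose $\rho:=\|\w^{(j)}-\w^*\|_2\le s_j$, and let $\w'=\w^{(j)}+\frac{s_j}8\g^{(j)}$. If $\rho<s_j/2$, then $\|\w'-\w^*\|_2\le\frac58s_j$. If $\rho\ge s_j/2$ and $\g^{(j)}$ is aligned, then $\|\w'-\w^*\|_2\le\rho-\frac{s_j}8+\frac{s_j}{16}\le\frac{15}{16}s_j$. We have $\|\w'\|_2\ge79/80$ and
\[
\|\w'-\w^*\|_2^2=(\|\w'\|_2-1)^2+\|\w'\|_2\,\|\unit(\w')-\w^*\|_2^2 .
\]
So in both cases $\|\w^{(j+1)}-\w^*\|_2\le0.944s_j+0.005s_j\le s_{j+1}$.

By induction, the bound $\|\w^{(j)}-\w^*\|_2\le s_j$ holds up to the first index $j$ of one of the two kinds in the statement. Each step $l\ge j$ moves the iterate by at most $s_l/4+s_l/200$, and $\sum_{l\ge j}s_l\le20s_j$. Thus $\|\wh\w-\w^*\|_2\le7s_j$, and the angle is at most $11s_j$.
\end{proof}

The iterates depend on the sample. Rounding lets us apply statements about a fixed $\w$ to them.

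\begin{lemma}[Reusing the Sample]\label{lem:reuse}
Suppose that a property of the sample holds with probability $1-O(e^{-cm})$ for each fixed pair $(\w,s)$ with $\w$ at scale $s$. Then, with probability $1-\delta/4$, it holds for $(\w^{(j)},s_j)$ for every $j<T$ such that $\w^{(j)}$ is at scale $s_j$.
\end{lemma}
\begin{proof}
Such an iterate is the normalization of a point of $\frac{s_j}{200\sqrt d}\mathbb Z^d$ within $2s_j$ of $\w^*$. The lattice cubes centered at these points are disjoint and lie in a ball of radius $3s_j$. Comparing volumes shows that there are at most $(600\sqrt{2\pi e})^d$ of them. A union bound gives failure probability $Te^{O(d)-cm}\le\delta/4$ for large $C_*$.
\end{proof}

\subsection{Choosing Windows from the Labels}

Consider each $s$-cell $I\subset[-2/s,2/s]$ that contains at least $2m$ of the $z_i$. Let $n_I$ be half this count, rounded down. In order of index, the first $n_I$ examples of $I$ are used for \emph{calibration}, and the next $n_I$ are probes. All probes of $I$ receive the window from the $\lceil\alpha n_I/4\rceil$-th smallest to the $\lceil\alpha n_I/4\rceil$-th largest calibration label. Let $h_I$ be its length. This rule is admissible because $n_I\ge m$.

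\begin{proposition}[Quantile Windows]\label{prop:quantile}
Assume $\eta\ge\Ek(\sigma)$, and fix $\w$ at scale $s$. Put $\tau=\sigma_{M_s}$, $H=H_s(\tau)$ and $\eta_s=\eta+\|y-\tau(z^*)\|^2$. With probability $1-O(e^{-cm})$:
\begin{enumerate}
\item[(i)] $U\le C_1(H+\eta_s)$, where the constant $C_1$ does not depend on $\gamma$, $A$ or $c_0$;
\item[(ii)] if $H\ge A\eta_s$, then $U\ge H/80$ and $\unit(\G)$ is aligned at $\w$.
\end{enumerate}
\end{proposition}

We first show that cells of small measure contribute little.

\begin{lemma}[Light Cells]\label{lem:light}
For $M\le t$ and $s>0$, $\sum_{I:\,p_I<1/k}p_I(\partial_I\sigma_M)^2\le2\Ek(\sigma)$.
\end{lemma}
\begin{proof}
Let $e_{I,j}$ be the increment of $\sigma$ over $\bar I\cap[t_j,t_{j+1}]$. Then $\partial_I\sigma_M\le\sum_je_{I,j}$. If $p_I<1/k$, at most two of these terms are nonzero. So the left-hand side is at most $\frac2k\sum_j\sum_Ie_{I,j}^2$. It remains to note that $e_{I,j}\ge0$ and $\sum_Ie_{I,j}=\sigma(t_{j+1})-\sigma(t_j)$.
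\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quantile}]
(i) Let $X_i=y_i-\tau(s\lfloor z_i/s\rfloor)$. The triangle inequality gives $\|X_i\|\le\sqrt{\eta_s}+D_\tau(\theta)+\sqrt H$. So $\|X_i\|^2\le\mu:=C(H+\eta_s)$ by Proposition~\ref{prop:cells}.

In each cell with probes, at least $\alpha n_I/4$ calibration examples have $|X_i|\ge h_I/2$. Apply Lemma~\ref{lem:trim} with $\ell=\alpha m/8$. At least $\alpha n_I/8$ of these examples remain in each cell. Therefore $\sum_I\frac{\alpha n_I}8\cdot\frac{h_I^2}4\le2n\mu$, that is, $U\le64\mu/\alpha$.

(ii) Call a cell \emph{useful} if $\partial_I\tau>0$, $p_I\ge1/k$, and
\[
\E[(y-\tau(z^*))^2\mid z\in I]\le\alpha(\partial_I\tau)^2/32 .
\]
By Lemma~\ref{lem:light}, the other cells contribute at most $2\Ek(\sigma)+32\eta_s/\alpha\le H/2$ to $H$, provided that $A$ is large.

Let $I=[a,a+s)$ be useful. Then $I\subset[-2/s,2/s]$. Given $z\in I$, the event $z^*\ge a+s$ has probability at least $\alpha$, by \eqref{eq:shift}. The event $|y-\tau(z^*)|>\partial_I\tau/4$ has conditional probability at most $\alpha/2$, by Markov's inequality. So $y\ge\tau(a+s)-\partial_I\tau/4$ with conditional probability at least $\alpha/2$. The same holds for the event $y\le\tau(a)+\partial_I\tau/4$.

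Say that $I$ \emph{succeeds} if it has $n_I\ge np_I/5$ probes and its window contains the middle half of $[\tau(a),\tau(a+s)]$. Since $np_I\ge16m$, Chernoff bounds show that each useful cell succeeds with probability $1-O(e^{-cm})$. Apply Markov's inequality to the sum of $p_I(\partial_I\tau)^2$ over the useful cells that fail. With probability $1-O(e^{-cm})$, the successful cells contribute at least $H/4$ to $H$.

Every probe in a successful cell has $h_i\ge o_i\ge\partial_I\tau/2$. Hence
\[
U\ge\frac1n\sum_ih_io_i\ge\frac15\cdot\frac14\cdot\frac H4=\frac H{80}.
\]
By (i), $U\le2C_1H$. With $\eta'=\eta_s$, the left-hand side of \eqref{eq:cond} is thus at most $(2\sqrt{C_1/A}+4\gamma C_1)H$. This is at most $\varphi(5)H/640$ when $\gamma$ is small and $A$ is large. Proposition~\ref{prop:window} now gives alignment.
\end{proof}

\subsection{Fitting the Activation and Proof of Theorem~\ref{thm:sim}}

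Let $\bar\sigma$ take the value $\bar\sigma_j=\sigma(t_{\min\{j,k-1\}})$ on $Q_j$. By monotonicity,
\begin{equation}\label{eq:stair}
\|\bar\sigma-\sigma\|^2\le\Ek(\sigma),\qquad\frac1k\sum_{j<k}(\bar\sigma_{j+1}-\bar\sigma_j)^2\le\Ek(\sigma).
\end{equation}

\begin{lemma}[Fitting the Activation]\label{lem:fit}
Given a unit vector $\w$ and $O(k\log(1/\delta))$ fresh samples, one can compute in nearly linear time a non-decreasing $\wh\sigma$, constant on each $Q_j$, such that $\|\wh\sigma-\sigma\|^2\lesssim\|y-\sigma(\w\cdot\x)\|^2+\Ek(\sigma)$ with probability $1-\delta/4$.
\end{lemma}
\begin{proof}
Draw $k$ examples and assign each to the interval $Q_l$ that contains $\w\cdot\x$. For each $j$, find a nonempty interval whose index is nearest to $j$, and let $f_j$ be the label of its first example. The index $l$ is selected only if $|j-l|$ specified intervals are empty. This has probability $(1-|j-l|/k)^k\le e^{-|j-l|}$. Given the assignment, the selected example has the law of $(\x,y)$ conditioned on $\w\cdot\x\in Q_l$. Therefore
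\[
\E[(f_j-\bar\sigma_j)^2]\le2\sum_le^{-|j-l|}\Big(\E[(y-\bar\sigma_l)^2\mid\w\cdot\x\in Q_l]+(\bar\sigma_l-\bar\sigma_j)^2\Big).
\]
For each offset $r$, Cauchy--Schwarz gives $\sum_j(\bar\sigma_{j+r}-\bar\sigma_j)^2\le r^2\sum_j(\bar\sigma_{j+1}-\bar\sigma_j)^2$. Let $f$ equal $f_j$ on $Q_j$. Averaging over $j$ and using \eqref{eq:stair}, we get $\E\|f-\bar\sigma\|^2\le\mu$ with $\mu\lesssim\|y-\sigma(\w\cdot\x)\|^2+\Ek(\sigma)$.

So $\|f-\bar\sigma\|^2\le10\mu$ with probability $0.9$. Repeat the procedure $O(\log(1/\delta))$ times and keep the outcome with the smallest median distance to all outcomes. With probability $1-\delta/4$ it is within $3\sqrt{10\mu}$ of $\bar\sigma$. Finally, sort its $k$ values. By the rearrangement inequality this does not increase the distance to $\bar\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Run Algorithm~\ref{alg} with quantile windows and the least $T$ such that $s_T\le1/k$. Then apply Lemma~\ref{lem:fit} to $\wh\w$. We have $T=O(\log k)$. There are $O(\log k)$ robust mean computations, and each iteration takes $O(nd+n\log n)$ time. This gives the sample and time bounds.

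Let $\eta=\E[\xi^2]+\Ek(\sigma)$. If $\eta=0$, the labels are constant and there is nothing to prove. By Lemma~\ref{lem:fit}, it suffices to show that $D_\sigma(\wh\theta)^2\lesssim\eta$, where $\wh\theta$ is the angle between $\wh\w$ and $\w^*$. Assume the conclusions of Proposition~\ref{prop:tail}. By Lemma~\ref{lem:reuse}, we may also assume those of Proposition~\ref{prop:quantile} for every iterate $\w^{(j)}$ at scale $s_j$.

If $\|\sigma_t-a\|^2\lesssim\eta$ for a constant $a$, then $D_\sigma(\theta)^2\lesssim\eta$ for every $\theta$, and we are done. Otherwise Proposition~\ref{prop:tail}(i) gives $\|\w^{(0)}-\w^*\|_2\le0.06+s_0/200\le s_0$. Take the index $j$ from Lemma~\ref{lem:descent} and put $s=s_j$ and $H=H_s(\sigma_{M_s})$. By \eqref{eq:D}, Proposition~\ref{prop:cells} and Proposition~\ref{prop:tail}(ii),
\[
D_\sigma(\wh\theta)^2\lesssim H+V_s+\eta\qquad\text{and}\qquad\eta_s\lesssim V_s+\eta .
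\]
It remains to show that $H,V_s\lesssim\eta$.

If $j=T$, then $1/s\ge k\ge t$, so $V_s=0$. Every cell has $p_I<1/k$, so $H\le2\eta$ by Lemma~\ref{lem:light}.

Suppose instead that $\g^{(j)}$ is not aligned. If the tail field was used, Proposition~\ref{prop:tail}(iii) gives $c_0U<V_s<A\eta$. If the window field was used, then $V_s\le c_0U$, and Proposition~\ref{prop:quantile}(ii) gives $H<A\eta_s$. Proposition~\ref{prop:quantile}(i) then yields
\[
U\le C_2(\eta+V_s)\le C_2\eta+C_2c_0U
\]
for a constant $C_2\ge1$ that does not depend on $c_0$. We set $c_0=1/(2C_2)$. In both cases $U,V_s\lesssim\eta$. Finally, $H\le\max\{A\eta_s,80U\}\lesssim\eta$ by Proposition~\ref{prop:quantile}(ii).
\end{proof}

\begin{proof}[Proof of the upper bounds in Corollary~\ref{cor:rates}]
We claim that in the three classes, respectively,
\begin{equation}\label{eq:rates}
\Ek(\sigma)\lesssim\frac{L^2}{k\log k},\qquad\Ek(\sigma)\lesssim\frac{B^2}k,\qquad\Ek(\sigma)\lesssim\frac{(Bk)^{2/(2+\zeta)}}k .
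\end{equation}
The upper bounds then follow from Theorem~\ref{thm:sim}, applied to a nearly optimal pair $(\sigma,\w^*)$ with $k$ a large multiple of $k_\eps$.

(1) Fact~\ref{fact:gauss} gives $\|\sigma-\sigma_t\|^2\le2L^2\E[(z-t)_+^2]\lesssim L^2/(k\log k)$. It also gives $\varphi(\Pb^{-1}(p))\gtrsim p\sqrt{\log(1/p)}$ for $p\le1/2$. With $i=\min\{j,k-1-j\}$ we obtain
\[
(t_{j+1}-t_j)^2\le\frac1{(k\varphi(t_i))^2}\lesssim\frac1{i^2\log(k/i)} .
\]
Splitting the sum at $i=\sqrt k$ shows that these terms add up to $O(1/\log k)$.

(2) The oscillations of $\sigma$ on $\bar Q_1,\dots,\bar Q_k$ sum to at most $2B$, so their squares sum to at most $4B^2$.

(3) Let $B'=(Bk)^{1/(2+\zeta)}$. Monotonicity and Markov's inequality give $|\sigma_t|\le B'$. H\"older's inequality gives $\E[\sigma(z)^2\1\{|z|>t\}]\le2B'^2/k$. Hence $\|\sigma-\sigma_t\|^2\lesssim B'^2/k$, and the sum of squared increments is bounded as in (2).
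\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lip}]
For $\lambda\in[0,W]$, the activation $\sigma^\lambda(z)=\sigma(\lambda z)$ is $bW$-Lipschitz. By \eqref{eq:rates}, we can choose $k=O(\Lambda/\log\Lambda)$ so that $\Ek(\sigma^\lambda)\le\eps$ for all such $\lambda$. Write an optimal vector as $\lambda^*\w^*$ with $\|\w^*\|_2=1$. Theorem~\ref{thm:sim} gives
\[
\|y-\sigma^{\lambda^*}(\wh\w\cdot\x)\|^2+\|\wh\sigma-\sigma^{\lambda^*}\|^2\lesssim\opt+\eps .
\]
Since the algorithm does not use $\sigma$, this settles the case of an unknown activation.

For a known activation it remains to choose the norm. Let $\lambda$ range over a grid of spacing $\sqrt\eps/b$ in $[0,W]$. We have $\|\sigma^\lambda-\sigma^{\lambda^*}\|\le b|\lambda-\lambda^*|$. By \eqref{eq:stair}, some grid point therefore satisfies $\|\overline{\sigma^\lambda}-\wh\sigma\|^2\lesssim\opt+\eps$.

Each of the $k$ values of $\overline{\sigma^\lambda}-\wh\sigma$ is monotone in $\lambda$. After fixed sign changes, all of them are non-decreasing. The norm of the positive part of this vector is then non-decreasing in $\lambda$, and that of the negative part is non-increasing. Binary search finds a grid point $\wh\lambda$ that minimizes the larger of the two, in time $O(k\log\Lambda)$. This point minimizes $\|\overline{\sigma^\lambda}-\wh\sigma\|$ up to a factor $\sqrt2$. Hence $\|\sigma^{\wh\lambda}-\sigma^{\lambda^*}\|^2\lesssim\opt+\eps$, and so $\calL(\wh\lambda\wh\w)\lesssim\opt+\eps$. Dividing $\eps$ by a constant completes the proof.
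\end{proof}

\section{Multiscale Descent Is Optimal for Every Monotone Activation}\label{sec:opt}

\subsection{Choosing Windows from a Known Activation}

When $\sigma$ is known, no calibration examples are needed. Given $(\w,s)$, let
\[
X_i=\Delta_s(z_i)\1\{|z_i|\le2/s\},\qquad h_i=\min\{X_i,X_{(m)}\},\qquad a_i=\sigma(z_i-s),
\]
where $X_{(m)}$ is the $m$-th largest of the $X_i$. This rule is admissible, with probes $\{i:|z_i|\le2/s\}$.

\begin{proposition}[Windows from $\sigma$]\label{prop:known}
Fix $\w$ at scale $s$, and let $\lambda=A\eta n/(c_0m)$. With probability $1-O(e^{-cm})$:
\begin{enumerate}
\item[(i)] if $U\ge A\eta$, then $\unit(\G)$ is aligned at $\w$;
\item[(ii)] if $U\le A\eta/c_0$, then $\E[\min\{X_1^2,\lambda\}]\lesssim\eta$ and $\pr[X_1^2\ge\lambda]\le1/(4k)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Apply Proposition~\ref{prop:window} with $\tau=\sigma$ and $\eta'=\eta$. Here $o_i=h_i$, so \eqref{eq:cond} follows from $\sqrt{2/A}+2\gamma\le\varphi(5)/8$.

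(ii) All but at most $m$ indices have $X_i=h_i$. So the hypothesis implies
\[
\sum_i\min\{X_i^2/\lambda,1\}\le nU/\lambda+m\le2m .
\]
If the mean of this sum exceeds $4m$, the Chernoff bound shows that the hypothesis has probability at most $e^{-m/2}$. Otherwise $\E[\min\{X_1^2/\lambda,1\}]\le4m/n=1/(4k)$, which gives both conclusions.
\end{proof}

To relate these conclusions to Definition~\ref{def:kappa}, we need two bounds in the direction opposite to Proposition~\ref{prop:cells}.

\begin{lemma}\label{lem:converse}
For every $t\ge2$:
\[
\text{(a)}\ \ \|\sigma-\sigma_t\|\lesssim D_\sigma(1/t),\qquad\text{(b)}\ \ \E[\Delta_{1/t}(z)^2\1\{|z|\le t-1/t\}]\lesssim D_{\sigma_t}(1/t)^2 .
\]
\end{lemma}
\begin{proof}
Let $\rho=\cos(1/t)$ and $z'=\rho z+u\sin(1/t)$, where $u$ is an independent standard Gaussian.

(a) The function $f=(\sigma-\sigma(t))_+$ vanishes on $z\le t$ and satisfies $D_f\le D_\sigma$. Gaussian hypercontractivity \cite[Chapter 11]{OD14} states that $\E[f(z)f(z')]\le\E[|f(z)|^{1+\rho}]^{2/(1+\rho)}$. By H\"older's inequality the right-hand side is at most $\|f\|^2\,\Pb(t)^{(1-\rho)/(1+\rho)}$. The exponent equals $\tan^2(1/(2t))\ge1/(4t^2)$, and $\Pb(t)\le e^{-t^2/2}$. Thus $D_f(1/t)^2\ge2(1-e^{-1/8})\|f\|^2$. The lower tail is symmetric.

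(b) For $|z|\le t$, the event $u\ge2$ implies $z'\ge z+1/t$, and $u\le-2$ implies $z'\le z-1/t$. So for $|z|\le t-1/t$ we have $\E[(\sigma_t(z')-\sigma_t(z))^2\mid z]\ge\frac12\Pb(2)\Delta_{1/t}(z)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inst}(a)]
Let $\kappa=\kappa_\sigma(K,\eps)$, and run Algorithm~\ref{alg} with $k=14\kappa$ and the windows above. The sample and time bounds are immediate. Let $\w^*$ be optimal and put $\eta=\opt+\eps$. It suffices to prove $D_\sigma(\wh\theta)^2\lesssim K\eta$. We begin with two observations.

\smallskip
\noindent\emph{Observation 1. If $s\le1/t$ and $\Delta_s$ has second moment $O(\eta)$ outside a set of measure at most $14/k$, then $D_\sigma(s)^2\lesssim K\eta$.}

Let $s'=\min\{s,1/\sqrt{\log\kappa}\}$. Since $\Delta_{s'}\le\Delta_s$, Definition~\ref{def:kappa} gives $D_\sigma(s')^2\lesssim K\eta$. Since $t^2\gtrsim\log k$, we have $s\lesssim s'$. Now use \eqref{eq:D}.

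\smallskip
\noindent\emph{Observation 2. If $D_{\sigma_t}(1/t)^2\lesssim\eta$, then $\|\sigma-\sigma_t\|^2\lesssim K\eta$.}

The set $\{|z|>t-1/t\}$ has measure at most $14/k$, by Fact~\ref{fact:gauss}. So Lemma~\ref{lem:converse}(b) and Observation 1 give $D_\sigma(1/t)^2\lesssim K\eta$. Now use Lemma~\ref{lem:converse}(a).

\smallskip
Assume the conclusions of Proposition~\ref{prop:tail} and, by Lemma~\ref{lem:reuse}, those of Proposition~\ref{prop:known}. If $\|\sigma_t-a\|^2\lesssim\eta$ for a constant $a$, Observation 2 gives $\|\sigma-a\|^2\lesssim K\eta$, and every output is acceptable. Otherwise Lemma~\ref{lem:descent} applies, and it suffices to bound $D_\sigma(s)$ for $s=s_j$. If $j=T$, then $D_\sigma(s)^2\le\eps$ by the choice of $T$.

Suppose that $\g^{(j)}$ is not aligned. If the tail field was used, then $c_0U<V_s<A\eta$. If the window field was used, then $V_s\le c_0U<c_0A\eta$. In both cases $V_s\le A\eta$ and Proposition~\ref{prop:known}(ii) applies.

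\smallskip
\noindent\textbf{Case I: $s\le1/t$.} The set $\{z:\Delta_s(z)^2\ge\lambda\text{ or }|z|>2/s\}$ has measure at most $1/(4k)+2/k$. Outside it, $\Delta_s$ has second moment $O(\eta)$. Observation 1 gives the claim.

\smallskip
\noindent\textbf{Case II: $s>1/t$.} Let $M=1/s$. A cell with $\partial_I\sigma_M>0$ lies in $[-M-s,M+s]$, so
\[
p_I\ge s\varphi(M+s)\ge e^{-1.01}\Pb(M)>1/(4k).
\]
When $z_1\in I$ we have $X_1\ge\partial_I\sigma_M$. Since $\pr[X_1^2\ge\lambda]\le1/(4k)$, it follows that $(\partial_I\sigma_M)^2<\lambda$ for every cell. Therefore $H_s(\sigma_M)\le\E[\min\{X_1^2,\lambda\}]\lesssim\eta$.

Propositions~\ref{prop:cells} and~\ref{prop:tail}(ii) now give $D_{\sigma_t}(s)^2\lesssim\eta$. As $1/t<s$, Observation 2 applies. By \eqref{eq:D}, $D_\sigma(s)^2\lesssim K\eta$.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{proposition}[Hiding a Rotation]\label{prop:lower}
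Let $d\ge C$, $0<q\le1/10$ and $0<s\le1/\sqrt{\log(1/q)}$. Let $Z$ have Gaussian measure at most $q$, and put $\eta=\E[\Delta_s(z)^2\1\{z\notin Z\}]$. For every learner that uses $N\le cd/q$ samples, there are a unit vector $\w^*$ and a distribution with Gaussian marginal and $\calL(\w^*)\lesssim\eta$ on which the output $f$ satisfies
\[
\|f(\x)-\sigma(\w^*\cdot\x)\|\ge D_\sigma(s)/10
\]
with probability at least $3/4$.
\end{proposition}

We first describe the hard instances. Note that $s<2/3$. Let $t'=\sqrt{2\log(1/q)}\le\sqrt2/s$. \emph{Mark} an $s$-cell if more than half of its measure lies in $Z$, or if it is disjoint from $(-t',t')$. The marked cells have total measure at most $3q$. All unmarked cells and their neighbors lie in $[-4/s,4/s]$, and
\begin{equation}\label{eq:unmarked}
\sum_{I\text{ unmarked}}p_I(\partial_I\sigma)^2\le2\eta .
\end{equation}

For a unit vector $\bv\perp\mathbf e_1$, let $\w_\bv=\cos s\,\mathbf e_1+\sin s\,\bv$. Put $z=\mathbf e_1\cdot\x$, $u=\bv\cdot\x$ and $z'=\w_\bv\cdot\x$. Call $\x$ \emph{exposed} if the segment between $z$ and $z'$ meets a marked cell. The instance indexed by $\bv$ has labels
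\[
y=\begin{cases}\sigma(z')&\text{if $\x$ is exposed,}\\ \sigma(z)&\text{otherwise.}\end{cases}
\]
By \eqref{eq:chain}, Lemma~\ref{lem:cross} and \eqref{eq:unmarked}, we have $\calL(\w_\bv)\lesssim\eta$. The probability $\rho(z)=\pr[\x\text{ is exposed}\mid z]$ does not depend on $\bv$.

\begin{lemma}[Exposure Has Small Entropy]\label{lem:entropy}
$\E[\rho(z)\log(e/\rho(z))]\le C_3q$ for an absolute constant $C_3$.
\end{lemma}
\begin{proof}
The left-hand side equals $\E[\1\{\x\text{ is exposed}\}\log(e/\rho(z))]$. On marked cells $\rho=1$, so these contribute at most $3q$.

Suppose $\x$ is exposed and $z$ lies in an unmarked cell. Then the segment meets a marked cell inside $[-4/s,4/s]$. Moving $z'$ further from $z$ preserves exposure, so $\rho(z)\ge\Pb(|u|)$. If the segment meets $\nu$ cells, then
\[
|u|\sin s\le|z'-z|+|z|(1-\cos s)\le(\nu+2)s .
\]
Hence $\log(e/\rho(z))\lesssim1+u^2\lesssim\nu^2$. Summing Lemma~\ref{lem:cross} over the marked cells inside $[-4/s,4/s]$ bounds this contribution by $O(q)$.
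\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Choose $\bv$ uniformly at random. We show that the learner succeeds with probability at most $1/4$ on average, so we may take it to be deterministic.

Let $P\subset[N]$ be the set of exposed examples. Given $\bv$ and $(z_i)_{i\le N}$, its law $\mu$ is the product of Bernoulli laws with means $\rho(z_i)$. The binary entropy of $\rho$ is at most $\rho\log(e/\rho)$. By Lemma~\ref{lem:entropy}, both $|P|$ and $\log(1/\mu(P))$ have expectation at most $C_3Nq$. Put $\ell=20C_3Nq$ and
\[
\mathcal P=\{P'\subset[N]:\ |P'|\le\ell,\ \mu(P')\ge e^{-\ell}\}.
\]
This family depends only on $(z_i)_{i\le N}$ and has at most $e^\ell$ members. By Markov's inequality, $\pr[P\notin\mathcal P]\le1/10$.

For a hypothesis $f$, let $B(f)$ be the set of $\bv$ with $\|f(\x)-\sigma(\w_\bv\cdot\x)\|<D_\sigma(s)/10$. This set has diameter at most $1/4$. Indeed, if $\|\bv-\bv'\|_2>1/4$, the angle between $\w_\bv$ and $\w_{\bv'}$ lies in $[s/5,2s]\subset[0,\pi/2]$. By \eqref{eq:D}, the two models are then at distance at least $D_\sigma(s)/5$.

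Now fix $\x_1,\dots,\x_N$. Then $\mathcal P$ is fixed and $\bv$ is still uniform. For $P'\in\mathcal P$, let $f_{P',\bv}$ be the learner's output when it receives the labels $\sigma(\w_\bv\cdot\x_i)$ for $i\in P'$ and $\sigma(z_i)$ for $i\notin P'$. The actual output is $f_{P,\bv}$.

For small $c$ we have $\ell\le(d-1)/2$. So $f_{P',\bv}$ depends on $\bv$ only through its projection onto a fixed subspace of $\mathbf e_1^\perp$ of dimension $\lfloor(d-1)/2\rfloor$. By concentration on the sphere, the orthogonal component of $\bv$ has norm at least $1/2$ with probability $1-e^{-\Omega(d)}$. Given the projection, this component is uniform on a sphere of dimension $\Omega(d)$. On such a sphere of radius at least $1/2$, a set of diameter $1/4$ has measure $e^{-\Omega(d)}$. Therefore $\pr_\bv[\bv\in B(f_{P',\bv})]\le e^{-\Omega(d)}$.

A union bound over $\mathcal P$ shows that the learner succeeds with probability at most $1/10+e^{\ell-\Omega(d)}$. This is at most $1/4$ when $c$ is small and $d$ is large.
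\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inst}(b)]
Let $q=1/(\kappa_\sigma(CK,\eps)-1)\le1/10$. By minimality in Definition~\ref{def:kappa}, there are $s$ and $Z$ as in Proposition~\ref{prop:lower} with $D_\sigma(s)^2>CK(\eta+\eps)$. Suppose $N\le cd/q$. On the hard instance, $\opt\le\calL(\w^*)\le C_4\eta$ for an absolute constant $C_4$. With probability $3/4$, the learner's loss is at least $D_\sigma(s)^2/200-C_4\eta$. This exceeds $K(\opt+\eps)$ once $C\ge400(C_4+1)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Corollary~\ref{cor:rates} and Theorem~\ref{thm:lip}]
Let $k\ge140$ and $t=\Pb^{-1}(1/k)$. Suppose $\sigma$ vanishes on $(-\infty,t]$. Apply Proposition~\ref{prop:lower} with
\[
q=7/k,\qquad s=\min\{1/t,\,1/\sqrt{\log(1/q)}\}\asymp1/t,\qquad Z=[t-1/t,\infty).
\]
Then $\eta=0$, so the labels are noiseless. By \eqref{eq:D} and Lemma~\ref{lem:converse}(a), $D_\sigma(s)\gtrsim D_\sigma(1/t)\gtrsim\|\sigma\|$. Thus a learner with at most $cdk$ samples has loss $\Omega(\|\sigma\|^2)$ with probability $3/4$.

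For the three classes take $L(z-t)_+$, $B\1\{z>t\}$ and $(Bk)^{1/(2+\zeta)}\1\{z>t\}$, respectively. In each case $\|\sigma\|^2$ has the order of the corresponding bound in \eqref{eq:rates}. The loss therefore exceeds $\eps$ when $k$ is a small enough multiple of $k_\eps$. For Theorem~\ref{thm:lip}, use the activation $b(z-Wt)_+$ and vectors of norm $W$.
\end{proof}

\subsection{Examples}\label{sec:examples}

\noindent\textbf{Biased ReLUs\;}
Let $\sigma(z)=(z-a)_+$ and $p=\Pb(a)$. The Hermite formula gives $D_\sigma(s)^2\le s^2\|\sigma'\|^2=ps^2$, and $\Delta_s\ge s$ on $[a,\infty)$. So $\kappa_\sigma(2,\eps)\le\max\{10,\lceil2/p\rceil\}$ for every $\eps$. The accuracy affects the resulting sample bound only through the additive term $\log T=O(\log\log(1/\eps))$.

\medskip
\noindent\textbf{Power Activations\;}
Let $\sigma(z)=\mathrm{sign}(z)|z|^a$ with $0<a\le1$, and allow constants to depend on $a$. Then $\Delta_s(z)\asymp s(|z|+s)^{a-1}$.

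For $a<1/2$, integration in the coordinates of Lemma~\ref{lem:cross} gives $D_\sigma(s)^2\asymp s^{1+2a}$. The smallest second moment of $\Delta_s$ outside a set of measure $1/\kappa$ is of order $s^2(s+1/\kappa)^{2a-1}$. These two quantities are comparable exactly when $s\gtrsim1/\kappa$. So for every fixed large $K$, we have $\kappa_\sigma(K,\eps)=\Theta(\eps^{-1/(1+2a)})$ as $\eps\to0$.

For $a>1/2$, we have $D_\sigma(s)^2\lesssim s^2$, and $\Delta_s\gtrsim s$ on $[-1,1]$. So $\kappa_\sigma(K,\eps)=10$ for large $K$.

\section{Conclusions and Open Problems}

Under Gaussian marginals, a nearly linear-time algorithm learns monotone GLMs to a constant factor with the optimal number of samples. This holds for the standard classes without knowledge of the activation, and for each individual activation when it is known. Three questions remain. The first is whether the additive term $\log T$ can be removed, which matters only in very low dimension. The second is how small the approximation ratio can be made at this sample size. The third is whether a quantity like $\kappa_\sigma$ governs the problem under log-concave marginals, where orthogonal projections of $\x$ are no longer independent.

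\end{document}
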